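# A short proof of the pointwise minimax lower bound under a multi-index constraint

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous donnons une preuve courte et autonome de la borne inférieure minimax, avec facteur logarithmique, pour l'estimation en un point d'une fonction de $d\ge2$ variables à $m$ indices inconnus et à fonction de lien höldérienne. On suppose $m<d$, ou bien $m=d$ et des exposants de régularité non tous égaux. La preuve vaut en bruit blanc gaussien, ainsi qu'en régression lorsque la densité des covariables est bornée et que le bruit vérifie une condition de type $\chi^2$. Elle applique une rotation aléatoire à une seule fonction, et une même inégalité de volume traite tous les couples $(m,d)$.

**Mots-clés.** Modèle à indices multiples, Risque ponctuel, Borne inférieure minimax, Rotation aléatoire.

**Abstract.** We give a short, self-contained proof of the minimax lower bound, with its logarithmic factor, for estimating at a point a function of $d\ge2$ variables with $m$ unknown indices and a Hölder link. We assume that $m<d$, or that $m=d$ and the smoothness exponents are not all equal. The proof covers Gaussian white noise, and regression with a bounded design density and a $\chi^2$-type condition on the noise. It rotates a single bump at random, and one volume inequality handles all pairs $(m,d)$.

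**Keywords.** Multi-index model, Pointwise risk, Minimax lower bound, Random rotation.

## 1 Introduction

This note simplifies the proof that unknown index vectors cost a logarithmic factor in pointwise estimation.

Let the observations have law $\mathbb P_F$, indexed by a function $F:\mathbb R^d\to\mathbb R$. An estimator $\widetilde F(t)$ of $F(t)$ has risk

$$\mathcal R^{(n)}_{r,t}(\widetilde F,F)=\big(\mathbb E_F|\widetilde F(t)-F(t)|^r\big)^{1/r},\qquad r\ge1 .$$

Suppose that

$$F(x)=f(\theta_1^\top x,\dots,\theta_m^\top x),\tag{1}$$

where the link $f$ has Hölder smoothness $\beta_k$ in its $k$th argument, with constant $L$. Put $\gamma^{-1}=\sum_{k=1}^m\beta_k^{-1}$. For known $\theta_k$ the problem is $m$-dimensional, and under the usual regularity conditions its rate is $L^{1/(2\gamma+1)}n^{-\gamma/(2\gamma+1)}$. For unknown $\theta_k$, Serdyukova (n.d.) announced without proof the larger lower bound

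$$\psi_n=L^{1/(2\gamma+1)}\big[n^{-1}\ln n\big]^{\gamma/(2\gamma+1)},\tag{2}$$

both for $m<d$ and for anisotropic links with $m=d$.

The case $m=1$ is due to Lepski and Serdyukova (2013, 2014), and the white noise case with $m<d$ to Serdyukova (2018). The closest work, and the simplest proof known to us, is Serdyukova (2026). It treats regression, assuming for $m<d$ that orthogonal projections of the design have uniformly bounded densities. It chooses a grid of rotations of a bump, invokes a testing lemma of Kerkyacharian, Lepski and Picard (2008), and splits a second moment into diagonal and off-diagonal terms. The latter are bounded by three determinant computations, for $m<d/2$, $d/2\le m<d$ and $m=d$.

**What makes the proof shorter.** We draw the rotation from the Haar measure. The probability that the rotated bump covers a point is then a non-increasing function of the distance from that point to $t$. This observation, Lemma 1 below, replaces the grid and all three determinant computations. It controls only the *mean* overlap of two bumps, which by convexity is enough. No external lower bound lemma is used, and the design density need only be bounded.

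The other ingredients are not new. The rotated bump, its scaling and the likelihood bound (6) are those of the works above. Comparing two mixtures is Le Cam's method [see Tsybakov (2009)]. Bounding a mixture through two independent draws from the prior, after conditioning it on a good event, is standard in signal detection [see Ingster and Suslina (2003)].

## 2 Main results

We first fix the classes and the models. Write $\lfloor\beta\rfloor$ for the largest integer strictly below $\beta$, $D_k$ for differentiation in the $k$th variable, and $e_k$ for the $k$th basis vector.

**Definition 1** *For $\boldsymbol\beta\in(0,\infty)^m$ and $L>0$, the class $\mathbb H_m(\boldsymbol\beta,L)$ consists of the $f:\mathbb R^m\to\mathbb R$ such that, for every $k$, the derivatives $D_k^lf$, $0\le l\le\lfloor\beta_k\rfloor$, are continuous and bounded in absolute value by $L$, and*

$$\big|D_k^{\lfloor\beta_k\rfloor}f(z+\tau e_k)-D_k^{\lfloor\beta_k\rfloor}f(z)\big|\le L|\tau|^{\beta_k-\lfloor\beta_k\rfloor},\qquad z\in\mathbb R^m,\ \tau\in\mathbb R .$$

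**Definition 2** *The class $\mathbb F_{m,d}(\boldsymbol\beta,L)$ consists of the functions (1) with $f\in\mathbb H_m(\boldsymbol\beta,L)$ and linearly independent unit vectors $\theta_1,\dots,\theta_m\in\mathbb R^d$.*

A scalar $\beta$ in place of $\boldsymbol\beta$ stands for $(\beta,\dots,\beta)$, the isotropic case.

**Gaussian white noise (GWN) model:** With $W$ a Brownian sheet, the data are

$$Y_n(\mathrm dx)=F(x)\,\mathrm dx+n^{-1/2}W(\mathrm dx),\qquad x\in[-1,1]^d.\tag{3}$$

**Regression model:** The data are the pairs $(X_i,Y_i)$, where

$$Y_i=F(X_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{4}$$

The $X_i$ have density $g$, the $\varepsilon_i$ have density $p$, and all these variables are independent.

**Assumption 1** *For some $q,Q>0$ and all $v_1,v_2\in[-q,q]$,*

$$\int_{\mathbb R}\frac{p(y+v_1)\,p(y+v_2)}{p(y)}\,\mathrm dy\le1+Q|v_1v_2| .$$

As usual, $0/0=0$ and $u/0=\infty$ for $u>0$. Taking $v_1=v_2$ then shows that small shifts of the noise law are absolutely continuous with respect to it.

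**Assumption 2** *The design density satisfies $g\le\mathfrak g$ for some $\mathfrak g<\infty$.*

**Theorem 1** *Let $d\ge2$, $1\le m\le d$ and $\boldsymbol\beta\in(0,\infty)^m$. If $m=d$, suppose that the $\beta_k$ are not all equal. Consider model (3), or model (4) under Assumptions 1 and 2. There is $\varkappa>0$, depending only on $d$, $\boldsymbol\beta$ and, in regression, on $Q$ and $\mathfrak g$, such that for every $L>0$, $r\ge1$, $t\in[-1/2,1/2]^d$ and all sufficiently large $n$,*

$$\inf_{\widetilde F}\ \sup_{F\in\mathbb F_{m,d}(\boldsymbol\beta,L)}\mathcal R^{(n)}_{r,t}(\widetilde F,F)\ge\varkappa\,\psi_n ,\tag{5}$$

*where the infimum is over all estimators. The bound persists if only orthonormal index vectors are allowed. It also holds over $\mathbb F_{m,d}(\boldsymbol\beta,L)\setminus\mathbb F_{m,d}(\beta,L)$ for any fixed $\beta>\min_k\beta_k$.*

**Remark 1** For $m=d$, the announcement states the bound over the "purely anisotropic" class $\mathbb F_{d,d}(\boldsymbol\beta,L)\setminus\mathbb F_{d,d}(\beta,L)$, without specifying $\beta$. Serdyukova (2026) formulates this case as (5) with unequal $\beta_k$. The last assertion of the theorem covers the literal set difference as well. Some restriction on $\beta$ is needed there, since the difference is empty for $\boldsymbol\beta=(2,3)$ and $\beta=1$.

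**Remark 2** The announcement assumes $g(x)\le\mathfrak g(1+|x|_2^\varpi)^{-1}$ with $\varpi>1$. This implies Assumption 2, but not the projection condition of Serdyukova (2026). For example, on $\mathbb R\times\mathbb R^2$ take $g(u,v)$ proportional to $|v|_2^{-2}\mathbf 1\{1\le|v|_2\le1/|u|\}$. The decay condition holds with $\varpi=2$, while the first coordinate has the unbounded density $\frac12\ln(1/|u|)$ on $[-1,1]$.

## 3 Proof

In regression let $\mu$ be the law of $X_1$. In the GWN model let $\mu$ be Lebesgue measure on $[-1,1]^d$, and set $q=Q=\mathfrak g=1$. In both models $\mu$ has density at most $\mathfrak g$ and mass at most $2^d$.

For functions bounded in absolute value by $q$, the likelihood ratios $\Lambda_F=\mathrm d\mathbb P_F/\mathrm d\mathbb P_0$ satisfy

$$\mathbb E_0\,\Lambda_F\Lambda_{F'}\le\exp\Big(nQ\int|FF'|\,\mathrm d\mu\Big).\tag{6}$$

Indeed, in the GWN model $\Lambda_F=\exp(n\int F\,\mathrm dY_n-\frac n2\int F^2\,\mathrm d\mu)$, and the left side equals $\exp(n\int FF'\,\mathrm d\mu)$. In regression $\Lambda_F=\prod_ip(Y_i-F(X_i))/p(Y_i)$, and Assumption 1 bounds the left side by $(1+Q\int|FF'|\,\mathrm d\mu)^n$.

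Let $\sigma$ be the Haar probability measure on the orthogonal $d\times d$ matrices. Let $B_\rho$ be the ball of radius $\rho$ about the origin, and put $\omega=\operatorname{vol}(B_1)$.

**Lemma 1** *Let $S\subset\mathbb R^d$ be closed and convex with $0\in S$, and put $S_U=\{x:U(x-t)\in S\}$. For every Borel set $M$ and every $\rho>0$,*

$$\int\mu(M\cap S_U)\,\sigma(\mathrm dU)\le\operatorname{vol}(S\cap B_\rho)\Big(\mathfrak g+\frac{\mu(M)}{\omega\rho^d}\Big).$$

*Proof.* Translating $\mu$ and $M$, we may take $t=0$. The left side is then $\int_M\pi\,\mathrm d\mu$, where $\pi(x)=\sigma\{U:Ux\in S\}$. By invariance of $\sigma$, $\pi(x)$ depends only on $|x|_2$. It is non-increasing in $|x|_2$, because $sS\subset S$ for $0\le s\le1$.

Each $U$ preserves volume and $B_\rho$, so $\int_{B_\rho}\pi(x)\,\mathrm dx=\operatorname{vol}(S\cap B_\rho)$. Hence $M\cap B_\rho$ contributes at most $\mathfrak g\operatorname{vol}(S\cap B_\rho)$. Outside $B_\rho$, the function $\pi$ is at most its mean over $B_\rho$, namely $\operatorname{vol}(S\cap B_\rho)/(\omega\rho^d)$. This gives the second term. ∎

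**The bump.** Set $\alpha_k=1/\beta_k$ for $k\le m$ and $\alpha_k=0$ for $m<k\le d$. The hypothesis of the theorem says exactly that $\alpha_1,\dots,\alpha_d$ are not all equal. Their mean therefore exceeds their minimum:

$$\delta=\frac1{d\gamma}-\min_{k\le d}\alpha_k>0 .$$

Fix a smooth $K:\mathbb R^m\to[0,1]$ supported in $[-1,1]^m$, with $K(0)=1$. Its derivatives are bounded and Lipschitz, so $c_0K\in\mathbb H_m(\boldsymbol\beta,1)$ for some $c_0>0$. With $c\in(0,c_0]$ to be chosen, put

$$h=\Big(\frac{\ln n}{nL^2}\Big)^{\gamma/(2\gamma+1)},\qquad h_k=h^{\alpha_k},\qquad V=\prod_{k=1}^dh_k=h^{1/\gamma},\qquad a=cLh .$$

Then $a=c\psi_n$ and $na^2V=c^2\ln n$. Take $n$ so large that $h\le1$ and $a\le q$.

For an orthogonal matrix $U$ with rows $\theta_1^\top,\dots,\theta_d^\top$, define

$$F_U(x)=a\,K\Big(\frac{\theta_1^\top(x-t)}{h_1},\dots,\frac{\theta_m^\top(x-t)}{h_m}\Big).$$

For $k\le m$ we have $h\,h_k^{-l}\le h\,h_k^{-\beta_k}=1$ whenever $l\le\beta_k$. So the link satisfies Definition 1, and $\pm F_U\in\mathbb F_{m,d}(\boldsymbol\beta,L)$, with orthonormal index vectors. Moreover,

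$$F_U(t)=a,\qquad0\le F_U\le a\mathbf 1_{S_U},\qquad\text{where }S=\{z\in\mathbb R^d:|z_k|\le h_k\text{ for }k\le m\}.$$

**The prior.** We apply Lemma 1 twice, using

$$\operatorname{vol}(S\cap B_\rho)\le2^d\prod_{k=1}^d\min(h_k,\rho),\qquad0<\rho\le1.\tag{7}$$

First take $M=\mathbb R^d$ and $\rho=1$. This gives $\int\mu(S_U)\,\sigma(\mathrm dU)\le AV/2$, where $A=2^{d+1}(\mathfrak g+2^d/\omega)$. By Markov's inequality, the set $\mathcal G=\{U:\mu(S_U)\le AV\}$ has $\sigma(\mathcal G)\ge1/2$. Let $\nu$ be $\sigma$ conditioned on $\mathcal G$, so that $\nu\le2\sigma$.

Next take $M=S_{U'}$ with $U'\in\mathcal G$, and $\rho=V^{1/d}$. Then $\mu(M)/\rho^d\le A$. In (7), bound the factor with the largest $h_k$ by $\rho$, and each other factor by its $h_k$. The product is at most $V\rho/\max_kh_k=Vh^\delta$.

Consequently, for independent $U,U'$ with law $\nu$, the overlap $J=\mu(S_U\cap S_{U'})/(AV)$ satisfies

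$$0\le J\le1,\qquad\mathbb EJ\le Ch^\delta,\qquad C=2^{d+1}(\mathfrak g/A+1/\omega).\tag{8}$$

**The risk.** Put $b=\delta\gamma/(4\gamma+2)$ and fix $c=\min\{c_0,\sqrt{b/(QA)}\}$. Then

$$nQ\int|F_UF_{U'}|\,\mathrm d\mu\le Qna^2\,AVJ\le bJ\ln n .$$

The mixtures $\Lambda_\pm=\int\Lambda_{\pm F_U}\,\nu(\mathrm dU)$ have mean one under $\mathbb P_0$. By convexity, $n^{bu}\le1+n^bu$ for $u\in[0,1]$. So (6) and (8) give

$$\mathbb E_0(\Lambda_\pm-1)^2\le\mathbb E\,n^{bJ}-1\le Cn^bh^\delta=Cn^{-b}\big(L^{-2}\ln n\big)^{2b}\longrightarrow0 .$$

In particular, $\mathbb E_0|\Lambda_\pm-1|\le1/4$ for large $n$.

Let $R$ be the supremum of the risk of an estimator over the functions $\pm F_U$. Since $r\ge1$, averaging over $\nu$ and the two signs yields

$$\begin{aligned}R&\ge\tfrac12\,\mathbb E_0\big[\Lambda_+|\widetilde F(t)-a|+\Lambda_-|\widetilde F(t)+a|\big]\ge a\,\mathbb E_0\min(\Lambda_+,\Lambda_-)\\&\ge a\big(1-\mathbb E_0|\Lambda_+-1|-\mathbb E_0|\Lambda_--1|\big)\ge a/2 .\end{aligned}$$

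This proves (5), also for orthonormal index vectors, with $\varkappa=c/2$. ∎

**The set difference.** For the last assertion of the theorem, it suffices to show that for large $n$ no $\pm F_U$ belongs to $\mathbb F_{m,d}(\beta,L)$. Put $\ell=\lfloor\beta\rfloor$ and $N=m\ell+1$. The constants implied below depend only on $m$ and $\beta$.

Let $f\in\mathbb H_m(\beta,L)$. On a cube of side $s$, let $I_k$ be interpolation of degree $\ell$ in the $k$th variable at equally spaced nodes. These operators have bounded sup-norms, and Taylor's formula gives $|f-I_kf|\lesssim Ls^\beta$. By telescoping, $f$ is within $O(Ls^\beta)$ of $I_1\cdots I_mf$, a polynomial of total degree less than $N$. The $N$th finite difference annihilates this polynomial. As the index vectors have unit length, every $F\in\mathbb F_{m,d}(\beta,L)$ therefore satisfies

$$\Big|\sum_{j=0}^N(-1)^j\binom NjF(t+ju)\Big|\lesssim L|u|_2^\beta,\qquad u\in\mathbb R^d .$$

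Choose $k$ with $\beta_k<\beta$. For $F=\pm F_U$ and $u=h_k\theta_k$, only the term $j=0$ is nonzero, so the left side equals $cLh$. The right side is $Lh^{\beta/\beta_k}=o(h)$. The inequality thus fails for large $n$, uniformly in $U$. ∎

## Références

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Lecture Notes in Statistics, 169. Springer, New York.

Kerkyacharian, G., Lepski, O. and Picard, D. (2008). Nonlinear estimation in anisotropic multi-index denoising. Sparse case. *Theory Probab. Appl.* **52**, 58–77.

Lepski, O. and Serdyukova, N. (2013). Adaptive estimation in the single-index model via oracle approach. *Math. Methods Statist.* **22**, 310–332.

Lepski, O. and Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. *Ann. Statist.* **42**, 1–28.

Serdyukova, N. (n.d.). On the lower bounds for the rates of convergence in estimation at a point under multi-index constraint. Extended abstract of a talk.

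Serdyukova, N. (2018). Lower bounds in estimation at a point under multi-index constraint. *Statist. Probab. Lett.* **138**, 183–189.

Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
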